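# Exact vertex solutions of convex constrained strongly monotone equations: an over-relaxed projection method and matching lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how many evaluations are needed to solve a convex constrained monotone equation *exactly* when its solution is a vertex of the feasible set. Let the mapping be Lipschitz continuous and strongly monotone with known condition number $\kappa$, and let the normal cone at the solution contain a ball of radius $\nu$ about a unit vector. We give a derivative-free projection method that, in exact arithmetic, stops at the solution after $O(\kappa/\nu^2)$ evaluations and projections. The bound is independent of the dimension, the initial point and the size of the feasible set, which need not be polyhedral. For $\kappa>1$, $\nu\le 1/2$ and unrestricted dimension, this order is optimal, even among randomized methods that know the feasible set. For gradient mappings the corresponding optimal order is $\sqrt\kappa/\nu^2$. The results extend to variational inequalities without strict complementarity.

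**MSC:** 65K05, 65K15, 90C56, 90C60.

**Keywords:** Monotone equations, Convex constraints, Projection method, Finite termination, Evaluation complexity.

## 1. Introduction

Let $\Omega\subset\mathbb R^n$ be a nonempty closed convex set and let $F:\mathbb R^n\to\mathbb R^n$ be monotone. We consider the problem

$$F(x)=0,\qquad x\in\Omega. \tag{1.1}$$

Many methods for (1.1) rest on the hyperplane projection of Solodov and Svaiter [17], which Wang et al. [19] adapted to convex constraints. Abubakar et al. [1] combined it with a three-term conjugate gradient direction, proved global convergence, and tested the resulting method, MSCG, with relaxation factor $1.8$.

Their Tables 1–5 show more than their theorem predicts. Every successful MSCG run there ends with residual exactly $0$ within five iterations, and the counts do not change between $n=10^3$ and $n=10^5$. All five problems are solved by the origin, the corner of $\Omega=\mathbb R^n_+$, onto which an over-relaxed step can be projected. The effect is fragile, since halving $F$ can destroy it (Example 4.1). It nevertheless raises a question. *Can a projection method be guaranteed to land on a vertex solution after a number of evaluations that is independent of the initial point, and how small can this number be?*

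Finite termination is usually derived from weak sharpness, studied by Burke and Ferris [3] and by Marcotte and Zhu [11]. Under that condition, Trinh et al. [18] estimated iteration counts for extragradient methods. For strongly convex problems, Nutini et al. [16] proved that the proximal gradient method finds the active set within $\kappa\log(2L\|x_0-x^*\|/\delta)$ iterations, where $\delta$ is a strict complementarity margin. In (1.1) we have $F(x^*)=0$, so the margin is zero and these results do not apply.

For degenerate problems, Facchinei et al. [6] identified explicitly given active constraints near a solution. Díaz et al. [5] recently obtained finite identification bounds without strict complementarity. Their bounds involve the initial distance and a stability radius, and they leave the degenerate constraints undecided. In other directions, Motzkin and Schoenberg [12] and Goffin [7] obtained finite termination from over-relaxation when the solution set has interior points, and Jiang [9] found exact minimizers under rationality assumptions, with bounds that depend on the dimension.

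Motivated by the tables in [1], we answer the question for Lipschitz continuous, strongly monotone mappings. Let $\kappa$ be the condition number and let the solution be a $\nu$-vertex (Definition 2.2).

- An outer over-relaxation step makes MSCG terminate exactly after $O(\kappa/\nu^2)$ evaluations. The method uses $\Omega$ only through projections and does not need $\nu$ (Theorem 3.4).
- For $\kappa>1$ and $\nu<1/\sqrt2$, every method needs at least $\kappa\big(\frac1{2\nu^2}-1\big)$ evaluations on a suitable high-dimensional polytope (Theorem 3.9). The threshold is sharp: for $\nu>1/\sqrt2$, a method that knows $\Omega$ has a bound independent of $\kappa$ (Theorem 3.10).
- For gradient mappings, both bounds hold with $\sqrt\kappa$ in place of $\kappa$ (Theorems 3.9 and 4.3).

We know of no earlier bound for exact termination that depends only on $\kappa$ and $\nu$, even under strict complementarity.

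The upper bound adapts Novikoff's perceptron argument [15], with the weights of Weiszfeld [20]. Collins [4] used that argument to find a linear functional that selects a *given* target. Here the target is unknown, and the errors made in estimating it must be kept from accumulating. The lower bound starts from the chain constructions of [13, 14], with links flattened near zero as in Woodworth and Srebro [21] and Jang and Ryu [8]. The new ingredient is a fixed polytope whose vertices are the zeros of all the chains and whose normal cones are wide enough.

Section 2 contains the preliminaries and the algorithm. Section 3 proves the upper and lower bounds. Section 4 gives examples and applications.

## 2. Preliminaries and algorithm

We write $\|\cdot\|$ for the Euclidean norm, $P_\Omega$ for the projection onto $\Omega$, and $(\cdot)_+$ for the componentwise positive part. Arithmetic and projections are exact. The following facts are standard.

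**Lemma 2.1.** *The map $P_\Omega$ is nonexpansive, and $(y-P_\Omega(y))^T(P_\Omega(y)-z)\ge0$ for all $y\in\mathbb R^n$ and $z\in\Omega$.*

**Definition 2.2.** Let $0<\nu\le1$. A point $v\in\Omega$ is a *$\nu$-vertex* if some unit vector $h$ satisfies

$$h^T(x-v)\ge\nu\|x-v\|\qquad\forall x\in\Omega. \tag{2.1}$$

Equivalently, the normal cone at $v$ contains the ball of radius $\nu$ about $-h$. Every point whose normal cone has interior is a $\nu$-vertex for some $\nu$. In particular, this holds for every vertex of a polyhedron.

We use the following assumptions, with $0<m\le L$ and $\kappa=L/m$.

$(A_1)$ Problem (1.1) has a solution $x^*$.

$(A_2)$ $(F(x)-F(y))^T(x-y)\ge m\|x-y\|^2$ for all $x,y\in\mathbb R^n$.

$(A_3)$ $\|F(x)-F(y)\|\le L\|x-y\|$ for all $x,y\in\mathbb R^n$.

$(A_4)$ The point $x^*$ is a $\nu$-vertex of $\Omega$.

We recall MSCG from [1]. Its parameters are $\beta,r,\sigma>0$, $\rho\in(0,1)$ and $\mu\in(0,2)$. Start from $x_0\in\Omega$, write $F_k=F(x_k)$, and put $d_0=-F_0$. For $k\ge1$ put

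$$d_k=-F_k+\frac{(F_k^Tw_{k-1})d_{k-1}-(F_k^Td_{k-1})w_{k-1}}{d_{k-1}^Tw_{k-1}}, \tag{2.2}$$

where

$$y_{k-1}=F_k-F_{k-1}+r(x_k-x_{k-1}),\qquad w_{k-1}=y_{k-1}+\Big(1+\frac{(-d_{k-1}^Ty_{k-1})_+}{\|d_{k-1}\|^2}\Big)d_{k-1}.$$

The step $\alpha_k$ is the largest $\alpha\in\{\beta,\beta\rho,\beta\rho^2,\dots\}$ with

$$-F(x_k+\alpha d_k)^Td_k\ge\sigma\alpha\|d_k\|^2. \tag{2.3}$$

With $z_k=x_k+\alpha_kd_k$, the next iterate is

$$x_{k+1}=P_\Omega[x_k-\mu\zeta_kF(z_k)],\qquad \zeta_k=\frac{F(z_k)^T(x_k-z_k)}{\|F(z_k)\|^2}.$$

If $F_k=0$, we keep the sequence constant from then on.

**Definition 2.3.** A map $S:\Omega\to\Omega$ is a *reducing map* for $x^*\in\Omega$ if

$$\|S(x)-x^*\|\le\tfrac14\|x-x^*\|\qquad\forall x\in\Omega.$$

We write $\Delta(x)=\|x-S(x)\|$.

Lemma 3.1 will show that $O(\kappa)$ iterations of MSCG form a reducing map. For any reducing map, the triangle inequality gives

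$$\tfrac34\|x-x^*\|\le\Delta(x)\le\tfrac54\|x-x^*\|, \tag{2.4}$$

and hence

$$\|S(x)-x^*\|\le\tfrac13\Delta(x),\qquad \Delta(S(x))\le\tfrac5{12}\Delta(x). \tag{2.5}$$

The algorithm keeps a sequence of approximations $u_j$ and a sequence of trial points $p_j$.

**Algorithm 2.4. *Averaged over-relaxation method***

**Step 0.** Choose a reducing map $S$, a factor $\lambda>1$ and a point $u_0\in\Omega$. Put $p_1=u_0$ and $j=1$.

**Step 1.** Compute $S(p_j)$. If $\Delta(p_j)=0$, return $p_j$.

**Step 2.** Compute $S(u_{j-1})$ and put

$$u_j=\begin{cases}S(p_j),&\text{if }\Delta(p_j)\le\Delta(u_{j-1}),\\ S(u_{j-1}),&\text{otherwise.}\end{cases}$$

**Step 3.** Update

$$A_j=\sum_{i=1}^j\frac1{\Delta(p_i)},\qquad \bar p_j=\frac1{A_j}\sum_{i=1}^j\frac{p_i}{\Delta(p_i)}.$$

**Step 4.** Put $p_{j+1}=P_\Omega[\bar p_j+\lambda(u_j-\bar p_j)]$.

**Step 5.** Increase $j$ by one and return to Step 1.

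**Remark 2.5.** By (2.4), the algorithm stops precisely when $p_j=x^*$. Both sums in Step 3 are running sums, so only a fixed number of vectors is stored. We call one pass through Steps 1–5 a *cycle*.

## 3. Convergence and complexity analysis

### 3.1. Finite termination

The first lemma sharpens the distance estimate of [1] under strong monotonicity.

**Lemma 3.1.** *Let $(A_1)$–$(A_3)$ hold and apply MSCG to $F/L$. There are constants $\tau,n_0>0$, depending only on $\beta,r,\sigma,\rho,\mu$, such that each iteration uses at most $n_0$ evaluations and*

$$\|x_{k+1}-x^*\|^2\le(1-\tau/\kappa)\|x_k-x^*\|^2.$$

*Consequently $x_0\mapsto x_M$ is a reducing map whenever $M\ge(\kappa/\tau)\ln16$.*

*Proof.* We may assume $L=1$ and $m=1/\kappa$. Suppose that the earlier iterations are well defined and that $F_k\ne0$. Formula (2.2) gives $F_k^Td_k=-\|F_k\|^2$.

For $k\ge1$, the denominator in (2.2) is at least $\|d_{k-1}\|^2$. The numerator is unchanged if $w_{k-1}$ is replaced by $y_{k-1}$. By Lemma 2.1 and the Cauchy–Schwarz inequality,

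$$\|x_k-x_{k-1}\|\le\mu\|x_{k-1}-z_{k-1}\|\le\mu\beta\|d_{k-1}\|.$$

Since $\|y_{k-1}\|\le(1+r)\|x_k-x_{k-1}\|$, we obtain

$$\|F_k\|\le\|d_k\|\le C\|F_k\|,\qquad C=1+2\mu\beta(1+r).$$

This also holds for $k=0$.

The left side of (2.3) is at least $\|F_k\|^2-\alpha\|d_k\|^2$. Thus every $\alpha\le1/((1+\sigma)C^2)$ satisfies (2.3). This bounds the number of evaluations and gives

$$\alpha_k\ge\underline\alpha:=\min\Big\{\beta,\frac{\rho}{(1+\sigma)C^2}\Big\}.$$

It follows that $\|F(z_k)\|\le\|F_k\|+\|x_k-z_k\|\le(1+1/\underline\alpha)\|x_k-z_k\|$. Moreover, (2.3) says that $F(z_k)^T(x_k-z_k)\ge\sigma\|x_k-z_k\|^2>0$. Hence $\zeta_k$ is defined and

$$\zeta_k\ge\underline\zeta:=\sigma(1+1/\underline\alpha)^{-2}.$$

Using nonexpansiveness and then $(A_2)$, we get

$$\begin{aligned}\|x_k-x^*\|^2-\|x_{k+1}-x^*\|^2&\ge\mu\zeta_k\big[(2-\mu)F(z_k)^T(x_k-z_k)+2F(z_k)^T(z_k-x^*)\big]\\&\ge\mu\underline\zeta\big[(2-\mu)\sigma\|x_k-z_k\|^2+\tfrac2\kappa\|z_k-x^*\|^2\big].\end{aligned}$$

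Finally, $\|x_k-z_k\|^2+\|z_k-x^*\|^2\ge\frac12\|x_k-x^*\|^2$ and $\kappa\ge1$. The claim follows with $\tau=\frac12\mu\underline\zeta\min\{(2-\mu)\sigma,2\}$. ∎

The next lemma controls the total error caused by using $u_j$ in place of the unknown $x^*$. The bound does not grow with $j$, although each cycle calls $S$ only twice.

**Lemma 3.2.** *In every completed cycle of Algorithm 2.4,*

$$A_j\|u_j-x^*\|\le\tfrac47,\qquad \|u_j-x^*\|\le\big(\tfrac5{12}\big)^j\|u_0-x^*\|.$$

*Proof.* Put $\delta_j=\min\{\Delta(p_j),\Delta(u_{j-1})\}$. Step 2 and (2.5) give

$$\|u_j-x^*\|\le\tfrac13\delta_j,\qquad \delta_{j+1}\le\Delta(u_j)\le\tfrac5{12}\delta_j.$$

Therefore

$$\|u_j-x^*\|\le\tfrac13\big(\tfrac5{12}\big)^{j-i}\Delta(p_i),\qquad 1\le i\le j.$$

Dividing by $\Delta(p_i)$ and summing over $i$ gives the bound $\frac13\cdot\frac{12}7=\frac47$. Taking $i=1$ and using (2.4) gives the second inequality. ∎

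For trial points other than $x^*$, define

$$g_i=\frac{p_i-x^*}{\Delta(p_i)},\qquad W_j=\sum_{i=1}^jg_i=A_j(\bar p_j-x^*).$$

By (2.4), we have $\frac45\le\|g_i\|\le\frac43$.

**Lemma 3.3.** *If $p_1,\dots,p_{j+1}$ all differ from $x^*$, then*

$$W_j^Tg_{j+1}\le\frac{4\lambda}{7(\lambda-1)}\|g_{j+1}\|.$$

*Proof.* Let $y=\bar p_j+\lambda(u_j-\bar p_j)$. Lemma 2.1 with $z=x^*$ gives

$$(y-x^*)^T(p_{j+1}-x^*)\ge\|p_{j+1}-x^*\|^2\ge0.$$

Since $y-x^*=\lambda(u_j-x^*)-(\lambda-1)(\bar p_j-x^*)$, it follows that

$$(\lambda-1)(\bar p_j-x^*)^Tg_{j+1}\le\lambda\|u_j-x^*\|\,\|g_{j+1}\|.$$

Multiply by $A_j/(\lambda-1)$ and apply Lemma 3.2. ∎

**Theorem 3.4.** *Let $x^*$ be a $\nu$-vertex and let $S$ be a reducing map for $x^*$. From every initial point, Algorithm 2.4 returns $x^*$ after at most*

$$\Big(\frac53+\frac{10\lambda}{7(\lambda-1)}\Big)\frac1{\nu^2} \tag{3.1}$$

*completed cycles. For $\lambda=1.8$, this is less than $5/\nu^2$, and $S$ is called at most $11/\nu^2$ times.*

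*In particular, under $(A_1)$–$(A_4)$, take $S$ from Lemma 3.1 with $M=\lceil(\kappa/\tau)\ln16\rceil$. Then (1.1) is solved exactly with $O(\kappa/\nu^2)$ evaluations and projections. The implied constant depends only on $\beta,r,\sigma,\rho,\mu,\lambda$.*

*Proof.* Suppose that $p_1,\dots,p_K$ all differ from $x^*$, and put $G=\sum_{i=1}^K\|g_i\|$. The points $p_i$ are feasible, so (2.1) yields

$$\|W_K\|\ge h^TW_K\ge\nu G.$$

On the other hand, Lemma 3.3 and $\|g_i\|\le\frac43$ yield

$$\|W_K\|^2=\sum_{i=1}^K\|g_i\|^2+2\sum_{j=1}^{K-1}W_j^Tg_{j+1}\le\Big(\frac43+\frac{8\lambda}{7(\lambda-1)}\Big)G.$$

Hence $\nu^2G\le\frac43+\frac{8\lambda}{7(\lambda-1)}$. Since $K\le\frac54G$, this proves (3.1). A run with $K$ completed cycles calls $S$ at most $2K+1$ times. The last assertion follows from Lemma 3.1. ∎

**Remark 3.5.** If $x^*$ is not a vertex, then either the algorithm stops at $x^*$ or, by Lemma 3.2, $u_j$ converges linearly to $x^*$. So $(A_4)$ need not be verified before the method is used.

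### 3.2. Lower bounds

In this subsection a *method* knows $\Omega$, $m$, $L$ and $\nu$. It evaluates $F$ at adaptively chosen points of $\mathbb R^n$ and then returns a point. It may use randomization and unlimited computation, including projections. Only evaluations of $F$ are counted.

Fix $q\in(0,1)$ and integers $D,B\ge2$. Put

$$s=\sqrt{1-q^2},\qquad\chi=\frac{1+q}{1-q},\qquad c=(s,\,sq,\,\dots,\,sq^{D-2},\,q^{D-1})\in\mathbb R^D.$$

Then $\sum_{i\ge j}c_i^2=q^{2(j-1)}$ for $1\le j\le D$. In particular, $\|c\|=1$.

Let $n=B+B^2+\dots+B^D$, and index the coordinates of $\mathbb R^n$ by the words of lengths $1,\dots,D$ over an alphabet of $B$ letters. For a word $a$ of length $D$, let $a|i$ be its prefix of length $i$. Let $U_a:\mathbb R^D\to\mathbb R^n$ be the linear isometry that sends coordinate $i$ to coordinate $a|i$. Define

$$v_a=U_ac,\qquad \Omega=\operatorname{conv}\{v_a: a\text{ has length }D\}. \tag{3.2}$$

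**Lemma 3.6.** *Every $v_a$ is a $\nu$-vertex of (3.2), provided that $D-1\le\chi\big(\frac1{2\nu^2}-1\big)$.*

*Proof.* Define $\hat h\in\mathbb R^D$ by $\hat h_i=(1-q)/s=\chi^{-1/2}$ for $i<D$ and $\hat h_D=1$. Then

$$\sum_{i\ge j}\hat h_ic_i=q^{j-1},\qquad\|\hat h\|^2=1+\frac{D-1}\chi\le\frac1{2\nu^2}.$$

Put $h=-U_a\hat h/\|\hat h\|$. Suppose that $a'$ first differs from $a$ in position $j$. Then $a'|i\ne a|i$ exactly when $i\ge j$, so

$$\|v_{a'}-v_a\|=\sqrt2\,q^{j-1},\qquad h^T(v_{a'}-v_a)=\frac{q^{j-1}}{\|\hat h\|}\ge\nu\|v_{a'}-v_a\|.$$

The points $x$ that satisfy the inequality in (2.1) form a convex set, which therefore contains $\Omega$. ∎

We now construct mappings that vanish at $v_a$ but reveal $a$ only one letter at a time. To deal with evaluation points of large norm, put

$$\omega(x)=\sqrt{1+(\|x\|-1)_+^2}.$$

This function is differentiable and $1$-Lipschitz, and

$$\omega(x)\ge1,\qquad\|x\|\le\sqrt2\,\omega(x),\qquad\omega(v_a)=1,\qquad\nabla\omega(v_a)=0. \tag{3.3}$$

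For $\eta>0$ and $1\le k\le D$, consider the open set

$$O_{a,k}=\{x:\ |x_{a|i}|<\eta\,\omega(x)\ \text{ for } k\le i\le D\}.$$

We call a family $\{F_a\}$ *$\eta$-hidden* if there are mappings $F^w$, indexed by words $w$, such that $F_a=F^{a|k}$ on $O_{a,k}$ for all $a$ and $k$. The same definition applies to real functions.

**Lemma 3.7.** *Let $\chi<\kappa$. There is $\eta>0$, independent of $B$, and an $\eta$-hidden family $\{F_a\}$ satisfying $(A_2)$, $(A_3)$ and $F_a(v_a)=0$.*

*Proof.* Define a linear map on $\mathbb R^D$ by

$$J\xi=(0,\ \xi_1,\ \dots,\ \xi_{D-2},\ s\xi_{D-1}+q\xi_D).$$

Since $s^2+q^2=1$, we have $\|J\|\le1$ and $c=se_1+qJc$, where $e_1$ is the first coordinate vector. For $\theta\in(0,1)$ put

$$\psi_a(x)=\frac{(U_a^Tx-\theta\omega(x)c)_+}{1-\theta},\qquad F_a(x)=x-U_a\big(se_1+qJ\psi_a(x)\big).$$

By (3.3), $\psi_a(v_a)=c$, and so $F_a(v_a)=0$.

The map $x\mapsto x-F_a(x)$ is Lipschitz with constant $\gamma=q(1+\theta)/(1-\theta)$. When $\gamma<1$, the map $F_a$ is therefore $(1-\gamma)$-strongly monotone and $(1+\gamma)$-Lipschitz. As $\theta\to0$, the ratio $(1+\gamma)/(1-\gamma)$ tends to $\chi$. Fix $\theta$ so that $\gamma<1$ and this ratio is at most $\kappa$. Multiplying every $F_a$ by $L/(1+\gamma)$ then gives $(A_2)$ and $(A_3)$.

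Take $\eta=\theta\min_ic_i$. On $O_{a,k}$, the components of $\psi_a$ with index at least $k$ vanish, and the others involve only $a|(k-1)$. The vector $se_1+qJ\psi_a(x)$ is then supported on the first $k$ coordinates. On such vectors $U_a$ depends only on $a|k$. Hence the family is $\eta$-hidden. ∎

**Lemma 3.8.** *Let $\chi^2<\kappa$. There is $\eta>0$, independent of $B$, and an $\eta$-hidden family of functions $\{f_a\}$ whose gradients satisfy $(A_2)$, $(A_3)$ and $\nabla f_a(v_a)=0$.*

*Proof.* Put $m_0=(1-q)^2/q$. With $\xi_0$ denoting the constant $s/q$, define affine functions on $\mathbb R^D$ by

$$\ell_i(\xi)=\xi_{i-1}-\xi_i\quad(1\le i<D),\qquad\ell_D(\xi)=\xi_{D-1}-s\xi_D,\qquad\ell_{D+1}(\xi)=(1-q)\xi_D.$$

The numbers $b_i=\ell_i(c)$ are positive. Indeed, $b_i=s(1-q)q^{i-2}$ for $i\le D$, and $b_{D+1}=(1-q)q^{D-1}$. Substitution shows that

$$m_0c_i-b_i+b_{i+1}=0\quad(i<D),\qquad m_0c_D-sb_D+(1-q)b_{D+1}=0.$$

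These equations say that $m_0c+\sum_ib_i\nabla\ell_i=0$. Also, the inequality $(t-t')^2\le2t^2+2t'^2$ gives

$$\sum_i(\nabla\ell_i^T\xi)^2\le4\|\xi\|^2. \tag{3.4}$$

For $\theta\in(0,1)$ define

$$\varphi_i(x)=\ell_i(U_a^Tx)-\theta b_i\omega(x),\qquad f_a(x)=\frac{m_0}2\|x\|^2+\frac1{2(1-\theta)}\sum_{i=1}^{D+1}(\varphi_i(x))_+^2.$$

By (3.3), $\varphi_i(v_a)=(1-\theta)b_i$, and therefore

$$\nabla f_a(v_a)=U_a\Big(m_0c+\sum_ib_i\nabla\ell_i\Big)=0.$$

To bound the curvature, restrict all functions to an arbitrary line parametrized by arc length. Their first derivatives are locally Lipschitz, and statements about second derivatives below hold almost everywhere.

Up to an additive constant, $\omega^2/2$ is half the squared distance to the unit ball. Hence $0\le(\omega^2/2)''\le1$. Since $\omega\omega''=(\omega^2/2)''-(\omega')^2$ and $|\omega'|\le1$, we get $|\omega''|\le1/\omega$. By (3.3),

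$$(\varphi_i(x))_+\le s/q+\sqrt2\|x\|\le(2+s/q)\,\omega(x).$$

Together with (3.4), these estimates give

$$\sum_i(\varphi_i')^2\le(2+\theta\|b\|)^2,\qquad\Big|\sum_i(\varphi_i)_+\varphi_i''\Big|\le\theta E,\qquad E=(2+s/q)\sum_ib_i.$$

The second derivative of $\frac12(\varphi_i)_+^2$ equals $(\varphi_i)_+\varphi_i''$ plus a term in $[0,(\varphi_i')^2]$. Consequently,

$$m_0-\frac{\theta E}{1-\theta}\le f_a''\le m_0+\frac{(2+\theta\|b\|)^2+\theta E}{1-\theta}.$$

These bounds do not depend on the line, on $a$ or on $B$. For small $\theta$, they are therefore a strong convexity constant of $f_a$ and a Lipschitz constant of $\nabla f_a$. As $\theta\to0$, the ratio of the upper bound to the lower bound tends to $(m_0+4)/m_0=\chi^2$. Fix $\theta$ so that the lower bound is positive and the ratio is at most $\kappa$, and rescale as in Lemma 3.7.

Take $\eta=\frac\theta2\min_ib_i$. For $i>k$, the function $\ell_i$ has no constant term and involves only coordinates of index at least $k$. Thus $|\ell_i(U_a^Tx)|<2\eta\omega(x)$ on $O_{a,k}$, so $(\varphi_i)_+=0$ there. The terms with $i\le k$ involve only $a|k$. Hence the family is $\eta$-hidden. The sets $O_{a,k}$ are open, so the gradients are $\eta$-hidden as well. ∎

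**Theorem 3.9.** *Let $\kappa=L/m>1$, $0<\nu<1/\sqrt2$ and $\varepsilon>0$. Let $N$ be a positive integer with*

$$N<\kappa\Big(\frac1{2\nu^2}-1\Big). \tag{3.5}$$

*In some dimension there are a polytope $\Omega$ and a finite family of mappings satisfying $(A_1)$–$(A_4)$ with the following property. Every method that makes at most $N$ evaluations returns the solution with probability at most $\varepsilon$ for some member of the family.*

*If (3.5) holds with $\sqrt\kappa$ in place of $\kappa$, the mappings can be taken to be gradients, and the method may also be given function values.*

*Proof.* Choose $\chi\in(1,\kappa)$ with $N\le\chi\big(\frac1{2\nu^2}-1\big)$. In the gradient case choose $\chi\in(1,\sqrt\kappa)$. Put $q=(\chi-1)/(\chi+1)$ and $D=N+1$. Take the polytope (3.2) and the family of Lemma 3.7 or Lemma 3.8, respectively. By Lemma 3.6, assumptions $(A_1)$–$(A_4)$ hold with $x^*=v_a$.

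Fix the random choices of the method and let $a$ be uniformly distributed. We may assume that exactly $N$ evaluations are made. Consider an auxiliary run in which the $k$-th evaluation is answered by $F^{a|k}$, or by $f^{a|k}$ and its gradient. In this run the $k$-th evaluation point $x^k$ depends only on $a|(k-1)$, and the output depends only on $a|N$. The last letter of $a$ is independent of $a|N$. So the auxiliary output equals $v_a$ with probability at most $1/B$.

By (3.3), at most $2/\eta^2$ coordinates of $x^k$ have absolute value at least $\eta\omega(x^k)$. Given $a|(k-1)$, each prefix $a|i$ with $i\ge k$ is uniform on a set of at least $B$ words. Hence

$$\Pr(x^k\notin O_{a,k})\le\frac{2D}{\eta^2B}.$$

If $x^k\in O_{a,k}$ for all $k\le N$, induction on $k$ shows that the true run coincides with the auxiliary run. The true run therefore succeeds with probability at most

$$\frac1B\Big(1+\frac{2ND}{\eta^2}\Big).$$

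Since $\eta$ is independent of $B$, this is at most $\varepsilon$ for a large $B$ that does not depend on the method. Averaging over the random choices of the method yields a word $a$ with the stated property. ∎

Let $\mathcal N(\kappa,\nu)$ be the least $N$ with the following property. For every $n$ and every nonempty closed convex $\Omega\subset\mathbb R^n$, some method with at most $N$ evaluations returns $x^*$ with probability at least $1/2$ for each $F$ satisfying $(A_1)$–$(A_4)$.

**Theorem 3.10.** *There is an absolute constant $C_0$ such that, for all $\kappa>1$,*

$$\kappa\Big(\frac1{2\nu^2}-1\Big)\le\mathcal N(\kappa,\nu)\le\frac{C_0\kappa}{\nu^2}\qquad\text{if }\nu<\frac1{\sqrt2},$$

$$\mathcal N(\kappa,\nu)\le\frac1{2\nu^2-1}\qquad\text{if }\nu>\frac1{\sqrt2}.$$

*In particular, $\mathcal N(\kappa,\nu)=\Theta(\kappa/\nu^2)$ uniformly for $\kappa>1$ and $\nu\le1/2$.*

*Proof.* The first line follows from Theorems 3.4 and 3.9. (Zero evaluations never suffice: every vertex of an equilateral triangle is a $\nu$-vertex and is a possible solution.) For $\nu\le1/2$, the lower bound is at least $\kappa/(4\nu^2)$.

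Now let $\nu>1/\sqrt2$, and let $v_1,\dots,v_K$ be distinct $\nu$-vertices with unit vectors $h_1,\dots,h_K$. Adding two instances of (2.1) gives

$$(h_i-h_j)^T(v_j-v_i)\ge2\nu\|v_j-v_i\|.$$

Thus $\|h_i-h_j\|\ge2\nu$, that is, $h_i^Th_j\le1-2\nu^2$ for $i\ne j$. The usual count of vectors with pairwise obtuse angles now gives

$$0\le\Big\|\sum_ih_i\Big\|^2\le K-K(K-1)(2\nu^2-1).$$

Hence $K-1\le1/(2\nu^2-1)$. Evaluating $F$ at all but one of the $\nu$-vertices determines $x^*$. ∎

Letting $\kappa\to\infty$ shows that, for $\nu<1/\sqrt2$, monotonicity and Lipschitz continuity alone admit no bound in terms of $L$ and $\nu$. Some assumption beyond those of [1], such as $(A_2)$, is therefore necessary.

## 4. Some applications and examples

We first give two examples that can be checked by hand; no numerical experiments are reported. We then apply Algorithm 2.4 to variational inequalities and minimization.

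### 4.1. Examples on convex constrained monotone equations

**Example 4.1.** Take $\Omega=\mathbb R^n_+$, $x_0\neq0$, and the parameters used in [1]: $\beta=1$, $\rho=0.6$, $\mu=1.8$, $r=0.1$, $\sigma=10^{-4}$.

For $F(x)=x$, the line search rejects $\alpha=1$ and accepts $\alpha=0.6$. Hence $x_1=P_\Omega(-0.08x_0)=0$.

For $F(x)=x/2$, all vectors in (2.2) are multiples of $x_0$, so $d_k=-F_k$. The step $\alpha=1$ is always accepted, and $x_k=10^{-k}x_0\ne0$ for all $k$. Thus MSCG alone need not reach a vertex solution, even when $\kappa=1$.

**Example 4.2.** The averaging in Step 3 cannot simply be omitted. Let

$$\Omega=\{\xi\in\mathbb R^2:\xi_2\ge|\xi_1|/2\},\qquad F(x)=x,\qquad S(x)=x/10,\qquad\lambda=1.8.$$

The edge directions $v_\pm=(\pm2,1)$ satisfy $P_\Omega(-v_\pm)=0.6\,v_\mp$. The plain over-relaxation step $p\mapsto P_\Omega[p+\lambda(S(p)-p)]$ sends $tv_\pm$ to $0.372\,tv_\mp$ for $t>0$. It alternates between the two edges forever.

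Algorithm 2.4, started at $v_+$, gives $p_2=0.372\,v_-$, $u_2=0.01\,v_+$ and $\bar p_2=(0,\,186/343)$. The point projected in the second cycle is $(0.036,\,-0.415\ldots)$. It lies in the normal cone $\{\xi:\xi_2\le-2|\xi_1|\}$ at the origin, so $p_3=0$.

### 4.2. Variational inequalities and convex minimization

The bound (3.1) does not use the equation $F(x^*)=0$. It therefore applies to the variational inequality

$$x^*\in\Omega,\qquad F(x^*)^T(x-x^*)\ge0\quad\forall x\in\Omega, \tag{4.1}$$

wherever $-F(x^*)$ lies in the normal cone.

**Theorem 4.3.** *Let $(A_2)$ and $(A_3)$ hold with known constants, and let the solution of (4.1) be a $\nu$-vertex. Then it can be computed exactly with at most $200\kappa/\nu^2$ evaluations of $F$. If $F=\nabla f$, at most $100\sqrt\kappa/\nu^2$ evaluations suffice. For $\kappa>1$, $\nu\le1/2$ and unrestricted dimension, both orders are optimal among randomized methods.*

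*Proof.* Consider the extragradient step $z=P_\Omega[x-tF(x)]$, $x^+=P_\Omega[x-tF(z)]$ with $0<t<1/L$. The basic inequality in Korpelevich's analysis [10] states that, for every $u\in\Omega$,

$$\|x^+-u\|^2\le\|x-u\|^2-(1-t^2L^2)\|x-z\|^2-2tF(z)^T(z-u).$$

Take $t=1/(2L)$ and $u=x^*$. By $(A_2)$ and (4.1), $F(z)^T(z-x^*)\ge m\|z-x^*\|^2$. Hence

$$\|x^+-x^*\|^2\le\|x-x^*\|^2-\tfrac34\|x-z\|^2-\tfrac1\kappa\|z-x^*\|^2\le\big(1-\tfrac3{8\kappa}\big)\|x-x^*\|^2.$$

Since $e^{-3}<1/16$, a block of $\lceil8\kappa\rceil$ steps is a reducing map. It uses at most $18\kappa$ evaluations.

If $F=\nabla f$, then $k$ steps of FISTA with step $1/L$ use $k$ gradients and produce $x_k\in\Omega$ with

$$f(x_k)-f(x^*)\le\frac{2L\|x_0-x^*\|^2}{(k+1)^2};$$

see [2, Theorem 10.34]. Strong convexity gives $\|x_k-x^*\|\le2\sqrt\kappa\,\|x_0-x^*\|/(k+1)$. So a block of $\lceil8\sqrt\kappa\rceil\le9\sqrt\kappa$ steps is a reducing map.

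With $\lambda=1.8$, Algorithm 2.4 calls the reducing map at most $11/\nu^2$ times, which proves the upper bounds. Optimality follows from Theorem 3.9, because a solution of (1.1) also solves (4.1). ∎

For instance, every vertex of a box in $\mathbb R^n$ is an $n^{-1/2}$-vertex, whatever the side lengths. Every vertex of a product of $k$ arbitrarily scaled standard simplices is a $(2k)^{-1/2}$-vertex, whatever their dimensions. The property (2.1) also passes to each closed convex subset that contains the vertex. The bounds of Theorem 4.3 therefore survive the addition of any convex constraints that the solution satisfies.

## 5. Conclusions

The exact zeros reported in [1] can be turned into a guarantee. For a Lipschitz continuous, strongly monotone equation whose solution is a $\nu$-vertex, over-relaxation from a weighted mean of earlier trial points reaches the solution after $O(\kappa/\nu^2)$ evaluations, from any initial point. For $\kappa>1$ and $\nu\le1/2$, no method has a better dimension-free order, and for gradient mappings the optimal order is $\sqrt\kappa/\nu^2$. The lower bounds use polytopes of very large dimension. We have not determined the complexity in a fixed dimension, or at the threshold $\nu=1/\sqrt2$ itself.

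## References

[1] A. B. Abubakar, P. Kumam and A. M. Awwal. A modified self-adaptive conjugate gradient method for solving convex constrained monotone nonlinear equations with applications to signal recovery problems. *Bangmod Int. J. Math. & Comp. Sci.*, 5(1–2):1–26, 2019.

[2] A. Beck. *First-Order Methods in Optimization*. SIAM, 2017.

[3] J. V. Burke and M. C. Ferris. Weak sharp minima in mathematical programming. *SIAM Journal on Control and Optimization*, 31:1340–1359, 1993.

[4] M. Collins. Discriminative training methods for hidden Markov models: theory and experiments with perceptron algorithms. In *Proceedings of EMNLP*, pages 1–8, 2002.

[5] M. Díaz, P. Izquierdo Lehmann, H. Lu and J. Yang. Active set identification and rapid convergence for degenerate primal-dual problems. arXiv:2602.10436, 2026.

[6] F. Facchinei, A. Fischer and C. Kanzow. On the accurate identification of active constraints. *SIAM Journal on Optimization*, 9:14–32, 1998.

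[7] J.-L. Goffin. The relaxation method for solving systems of linear inequalities. *Mathematics of Operations Research*, 5:388–414, 1980.

[8] U. Jang and E. K. Ryu. Higher-order derivatives do not accelerate the computation of fixed points. arXiv:2607.05947, 2026.

[9] H. Jiang. Minimizing convex functions with rational minimizers. arXiv:2007.01445, 2020.

[10] G. M. Korpelevich. The extragradient method for finding saddle points and other problems. *Ekonomika i Matematicheskie Metody*, 12:747–756, 1976.

[11] P. Marcotte and D. Zhu. Weak sharp solutions of variational inequalities. *SIAM Journal on Optimization*, 9:179–189, 1998.

[12] T. S. Motzkin and I. J. Schoenberg. The relaxation method for linear inequalities. *Canadian Journal of Mathematics*, 6:393–404, 1954.

[13] A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[14] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

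[15] A. B. J. Novikoff. On convergence proofs on perceptrons. In *Proceedings of the Symposium on the Mathematical Theory of Automata*, volume 12, pages 615–622, 1962.

[16] J. Nutini, M. Schmidt and W. Hare. "Active-set complexity" of proximal gradient: how long does it take to find the sparsity pattern? *Optimization Letters*, 13:645–655, 2019.

[17] M. V. Solodov and B. F. Svaiter. A globally convergent inexact Newton method for systems of monotone equations. In *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*, pages 355–369. Springer, 1998.

[18] T. Q. Trinh, L. V. Vinh and P. T. Vuong. Finite convergence of extragradient-type methods for solving variational inequalities under weak sharp condition. *Computational and Applied Mathematics*, 41, 2022.

[19] C. Wang, Y. Wang and C. Xu. A projection method for a system of nonlinear monotone equations with convex constraints. *Mathematical Methods of Operations Research*, 66:33–46, 2007.

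[20] E. Weiszfeld. Sur le point pour lequel la somme des distances de $n$ points donnés est minimum. *Tôhoku Mathematical Journal*, 43:355–386, 1937.

[21] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. In *Advances in Neural Information Processing Systems 29*, 2016.
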